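\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\D}{\mathcal{D}}
\newcommand{\off}{\mathit{off}}
\newcommand{\on}{\mathit{on}}
\newcommand{\op}{\mathit{open}}
\newcommand{\cl}{\mathit{closed}}
\newcommand{\AD}{\textsc{AllDifferent}}

\begin{document}
\title{Decomposing global constraints by snake substitution and restricted path consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Decomposing global constraints by snake substitution and RPC}
\institute{}
\maketitle

\begin{abstract}
Arc consistency cannot reproduce the filtering of \AD{} on any binary decomposition of polynomial size. We show that snake substitution (SS), combined with restricted path consistency (RPC), can. Every polynomial-time propagator that justifies its deletions in extended resolution can be compiled into a polynomial-size binary CSP on which SS and RPC, applied until convergence in any order, either detect failure or reach a fixpoint of the propagator. For generalised arc consistency, and with polynomial-size circuits in place of algorithms, the converse also holds. For \AD{} on $n$ variables, size $2^{n^{1/3-o(1)}}$ is necessary if SS is weakened to neighbourhood substitution or RPC to arc consistency. These results concern expressive power: the decompositions are far too large for practical use.
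\end{abstract}

\section{Introduction}

Global constraints owe much of their usefulness to dedicated filtering algorithms. The standard example is \AD{}, for which a matching algorithm enforces generalised arc consistency (GAC)~\cite{regin}. It is natural to ask when such an algorithm can be replaced by a \emph{decomposition}, a network of small constraints on which a generic rule does the same filtering. Bessiere, Katsirelos, Narodytska and Walsh~\cite{bknw} gave the answer for unit propagation and arc consistency (AC): a decomposition of polynomial size exists exactly when the propagator has monotone circuits of polynomial size. This excludes \AD{}, because bipartite matching has no such circuits~\cite{razborov,cgrss}. It also excludes systems of parity equations~\cite{gk}. Raising the level of consistency to any fixed $k$ does not help.

A separate line of work deletes values that may occur in solutions, provided that some solution survives. Its basic rule is neighbourhood substitution (NS)~\cite{freuder}, which has been generalised to replaceability~\cite{fw}. Cooper~\cite{cooper} introduced snake substitution (SS), conditioned neighbourhood substitution (CNS) and a common generalisation, SCSS. In SS, the neighbours of a variable may change their values in order to accommodate the substitute. Cooper showed that SS reaches convergence within the same $O(ed^3)$ time bound as NS, for $e$ constraints and domain size $d$. He also showed that its outcome depends on the order of eliminations, and that finding the best order is NP-hard. The gain over NS was demonstrated on examples, and the relation to global constraints was left for future work.

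We show that the gain is exponential once SS is combined with restricted path consistency (RPC)~\cite{berlandier}, the first step above AC in the usual hierarchy of domain filtering consistencies~\cite{db}. The part played by monotone circuits is then taken by \emph{proof logging}, the practice of having a propagator output a checkable justification of its deletions~\cite{egmn,croc}. The relevant proof system is extended resolution (ER), into which DRAT and cutting-planes refutations of CNF formulae can be translated~\cite{krh,cct}.

Our main result (Theorem~\ref{thm:main}) compiles any propagator that logs ER derivations into a binary CSP on which SS and RPC simulate it. The order of eliminations is arbitrary, and they may be interleaved with branching decisions on the original variables. For example, there is a binary instance of size polynomial in $n$, containing $x_1,\dots,x_n$, in which these two rules delete from the domains of the $x_i$ exactly the values that the matching algorithm would delete. We deduce that a constraint has polynomial-size decompositions of this kind for GAC if and only if its GAC propagator can log ER derivations using polynomial-size circuits (Theorem~\ref{thm:char}). Neither SS nor RPC can be replaced by its classical counterpart (Theorem~\ref{thm:lower}). Finally, a sound polynomial-time test that refutes everything refuted by the \emph{best} order of SS and RPC eliminations exists if and only if ER is weakly automatable (Theorem~\ref{thm:opt}).

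The idea is that SS can fix the inputs of a circuit without loss of generality, although this changes the value of distant gates. We use this to write a copy of the current domains into auxiliary variables, after which the circuit need not be monotone. Most of the work lies in making every order of eliminations do so. Several ingredients are borrowed. The copy is determined by Berkowitz's pseudo-complements for slice functions~\cite{berkowitz}, and monotone circuits are evaluated by AC as in~\cite{bknw}. Triangles of equalities were used to block substitutions in~\cite{cooper}. The link between local consistency and narrow resolution is standard~\cite{ad}. The closest analogue of Theorem~\ref{thm:opt} is due to Buss and Thapen~\cite{bt}, who showed that clause-addition systems without new variables have the same canonical NP pair as ER.

Section~\ref{sec:defs} gives the definitions, Section~\ref{sec:elim} two general facts about value elimination, and Section~\ref{sec:ex} the two examples on which the construction rests. The main theorem is proved in Section~\ref{sec:sim}. Section~\ref{sec:compl} contains the characterisation and the lower bounds, and Section~\ref{sec:opt} treats optimal sequences.

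\section{Definitions}\label{sec:defs}

A binary CSP instance has a finite domain $\D(v)$ for each variable $v$ and a relation $R_{vw}$ for each edge of its constraint graph. Two values are \emph{compatible} if they are allowed by the relation or belong to non-adjacent variables. An assignment is \emph{consistent} if its values are pairwise compatible. The graph stays fixed as values are deleted, and $\D$ always denotes the current domains. As in~\cite{cooper}, $d \xrightarrow{wu} e$ means that every value in $\D(u)$ compatible with $d\in\D(w)$ is compatible with $e\in\D(w)$.

We say that $d\in\D(w)$ \emph{can follow} $a\in\D(v)$ if some $e\in\D(w)$ is compatible with $a$ and satisfies $d\xrightarrow{wu}e$ for all $u\notin\{v,w\}$. In this case $d$ is \emph{replaced} by $e$. A value compatible with $a$ can always follow it, by taking $e=d$.

\begin{definition}[\cite{freuder,cooper}]
Let $a,b\in\D(v)$ be distinct. The value $b$ is \emph{NS} by $a$ if $b\xrightarrow{vw}a$ for all $w\ne v$. It is \emph{SS} by $a$ if every value of another variable that is compatible with $b$ can follow $a$.

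A value $b\in\D(v)$ is \emph{SCSS} if there is a variable $j\neq v$ with the following property. For each $c\in\D(j)$ compatible with $b$, some $a\in\D(v)\setminus\{b\}$ can be followed by $c$ and by all values compatible with $b$ at variables other than $v$ and $j$.
\end{definition}

\begin{definition}[\cite{berlandier}]
A value $b\in\D(v)$ \emph{violates RPC} if, at some neighbour $w$, it has no support, or it has a unique support $c$ and some common neighbour of $v$ and $w$ has no value compatible with both $b$ and $c$.
\end{definition}

Our decompositions need only SS and RPC, but they tolerate a much stronger rule, which combines snakes with replaceability~\cite{fw}.

\begin{definition}
A \emph{lock} for $b\in\D(v)$ is a consistent assignment $\tau$ to $v$ and its neighbours, with $\tau(v)=b$, such that no $a\in\D(v)\setminus\{b\}$ can be followed by all the values $\tau(w)$, $w\neq v$. A value without a lock is \emph{locally replaceable (LR)}.
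\end{definition}

Every SCSS value is LR, and hence so is every NS, CNS or SS value. A value that violates RPC, or neighbourhood inverse consistency~\cite{fe}, is LR because there is no consistent $\tau$ at all.

Let $C$ be a constraint on $X=\{x_1,\dots,x_n\}$. Let $\Lambda$ be the set of pairs $(i,a)$ with $a$ in the initial domain of $x_i$, and put $N=|\Lambda|$. A \emph{box} is a set $P\subseteq\Lambda$ containing a pair for each $i$; we identify it with the corresponding domains. A \emph{propagator} $f$ maps each box $P$ to a subset $f(P)$ that retains all tuples of $C$ lying in $P$. The \emph{GAC propagator} retains only the pairs occurring in these tuples.

A \emph{decomposition} of $C$ is a binary instance, with variables including $X$, whose solutions project on $X$ to exactly $C$. A \emph{run} is a sequence of deletions, each of which removes either an LR value or an arbitrary value of a variable in $X$. Deletions of the second kind are \emph{external}; they model branching. A state is \emph{stable} if no domain is empty, no value is SS and no value violates RPC.

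\begin{definition}\label{def:sim}
A decomposition \emph{simulates} $f$ if, in every run,
\begin{enumerate}
\item[(i)] only external deletions change the projection of the solution set on $X$;
\item[(ii)] if the last state is stable, then its box $P$ satisfies $f(P)=P$.
\end{enumerate}
\end{definition}

If $f$ is the GAC propagator, this implies that applying SS and RPC until convergence, in any order, computes exactly the GAC closure on $X$, and empties a domain when there is no tuple left.

An \emph{ER derivation} from a CNF formula is a sequence of clauses. Each is a clause of the formula, a superset of an earlier clause, a superset of $A\cup B$ for earlier clauses $A\vee\lambda$ and $B\vee\neg\lambda$, or one of the three clauses expressing $\xi\leftrightarrow(\lambda\vee\mu)$. Here $\xi$ is a new \emph{extension variable} and $\lambda,\mu$ are literals on earlier variables. A \emph{refutation} is a derivation containing the empty clause.

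An \emph{encoding} of $C$ is a CNF formula $\varphi$, with variables $s_\ell$ ($\ell\in\Lambda$) and possibly others, such that a tuple belongs to $C$ if and only if its indicator vector $s$ extends to a model of $\varphi$. We write $\varphi_P$ for $\varphi\wedge\bigwedge_{\ell\notin P}\neg s_\ell$.

\begin{definition}
A \emph{logger} for $f$ is an encoding $\varphi$ together with a Boolean circuit which, given a box $P$, outputs an ER derivation from $\varphi_P$ containing the clause $\neg s_\ell$ for every $\ell\in P\setminus f(P)$. Its size is $N$ plus the sizes of $\varphi$ and of the circuit.
\end{definition}

A polynomial-time algorithm with this behaviour gives a logger of polynomial size.

\section{Value elimination}\label{sec:elim}

It is convenient to be able to forbid substitutions. In an \emph{ordered} instance each domain carries a preorder $\preceq$. The rules $\preceq$-SS and $\preceq$-LR are defined as above, except that a substitute $a$ for $b$ must satisfy $b\preceq a$, and $d$ may be replaced by $e$ only if $d\preceq e$. The unordered rules are the case in which all values are equivalent. The validity argument of~\cite{cooper} carries over.

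\begin{theorem}\label{thm:valid}
If $b\in\D(v)$ is $\preceq$-LR and $\sigma$ is a solution with $\sigma(v)=b$, then there is a solution $\sigma'$ with $\sigma'(v)\ne b$ and $\sigma(w)\preceq\sigma'(w)$ for all $w$.
\end{theorem}

\begin{proof}
The restriction of $\sigma$ is not a lock, so its values can all follow some $a\neq b$ with $b\preceq a$. Let $\sigma'$ use $a$ at $v$, the replacements at the neighbours of $v$, and $\sigma$ elsewhere. The constraints on $v$ hold. For $u,w\neq v$, the pair $(\sigma(u),\sigma(w))$ is compatible. Since $\sigma(u)\xrightarrow{uw}\sigma'(u)$, so is $(\sigma'(u),\sigma(w))$. Since $\sigma(w)\xrightarrow{wu}\sigma'(w)$, so is $(\sigma'(u),\sigma'(w))$.\qed
\end{proof}

Given an ordered instance $I$, form an ordinary instance $I^+$ by adding three \emph{guards} $v',v'',v'''$ for each variable $v$. They have the initial domain of $v$ and are constrained to be pairwise equal, and we add the constraint $v'\preceq v$.

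\begin{lemma}\label{lem:guard}
In every state of a run of $I^+$:
\begin{enumerate}
\item[(a)] every solution of $I$ extends to $I^+$;
\item[(b)] a value of $I$ that is LR in $I^+$ is $\preceq$-LR in $I$;
\item[(c)] a value that is $\preceq$-SS in $I$ is SS in $I^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show by induction that $\D(v)$ is contained in the domain of each of its guards. For $b\in\D(v)$, the constant assignment $b$ is a lock for $b$ at any guard. Indeed, a second guard could follow $a\neq b$ only by taking the value $a$, which is incompatible with the value $b$ of the third. Statement (a) follows.

For (b), extend a consistent assignment $\tau$ with $\tau(v)=b$ by $\tau(v')=b$, and take a substitute $a$ and replacements in $I^+$. The value of $v'$ cannot change, for the reason just given, so $b\preceq a$. If $d\in\D(w)$ is replaced by $e$, then $d\in\D(w')$ and $d\xrightarrow{ww'}e$ give $d\preceq e$. For (c), observe that $d\preceq e$ implies $d\xrightarrow{ww'}e$ by transitivity, at every variable $w$ including $v$.\qed
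\end{proof}

\section{Examples}\label{sec:ex}

Consider first a long chain of equalities starting at a Boolean variable $y$. No value of $y$ is SS, because a change at $y$ has to travel along the whole chain. Now give each later variable values $(r,o)\in\{0,1\}^2$, where $r$ is the bit it \emph{reads} and $o$ the bit it \emph{offers}, and require only that $r$ equals the bit offered by its predecessor. The value $1$ of $y$ is then SS by $0$: the next variable follows by changing $r$, which nobody else sees. At this next variable, $(r,1-r)$ is SS by $(r,r)$ for the same reason, and so on. We end with the original chain of equalities, but with $y=0$. The order matters here, since a variable that is treated too early can no longer follow its predecessor.

The second example shows that an elimination by SS can expose an inconsistent value to RPC. The \emph{trigger} has variables $t_1,t_2$ with domain $\{0,1,2\}$ and $t_3,t_4,t_5$ with domain $\{0,1\}$. Its constraints are
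\begin{gather*}
(t_1,t_2)\in\{(0,0),(1,1),(2,2),(2,0)\},\qquad t_4=t_5,\\
t_3=1\Leftrightarrow t_1=2,\qquad t_3=1\Leftrightarrow t_2=2,\\
t_4=1\Rightarrow t_1=2,\qquad t_4=1\Rightarrow t_2\ne2 .
\end{gather*}
If $\D(t_4)=\{1\}$, then AC empties $\D(t_3)$, so every solution has $t_4=t_5=0$. Nevertheless no value violates RPC. The value $0$ of $t_1$ is SS by $1$, with $0$ replaced by $1$ at $t_2$. Once it is deleted, the value $0$ of $t_2$ has the unique support $2$ at $t_1$, and this pair does not extend to $t_3$. After $0$ is deleted from $\D(t_2)$, the value $1$ of $t_4$ and its unique support $2$ at $t_1$ do not extend to $t_2$. Hence RPC deletes $1$ from $\D(t_4)$ and $\D(t_5)$.

We will enforce the right order in the first example by temporary values, and use the trigger to remove them afterwards.

\section{Simulating a propagator}\label{sec:sim}

\subsection{Checking a derivation by RPC}\label{sec:check}

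Let $\varphi$ be a CNF formula and $M$ an integer. We assume that $\varphi$ has at least three variables and at most three literals per clause. This loses nothing, since long clauses can be split using new variables and recovered by resolution.

We build a circuit $\Omega$ whose inputs are the variables of $\varphi$ and some further variables called \emph{switches}. Inputs and gates are called \emph{wires}. Each gate $g$ is a Boolean function of a set $\mathrm{In}(g)$ of two or three earlier wires. Certain wires, called \emph{selectors}, are switches or are computed from switches alone. The rest of $\Omega$ consists of $2M$ rows. A \emph{row} over literals $\lambda_1,\dots,\lambda_m$ has its own selectors $\theta_1,\dots,\theta_m$ and gates
\[ g_0=0,\qquad g_h=g_{h-1}\vee(\theta_h\wedge\lambda_h)\quad(1\le h\le m). \]
Its output is $g_m$. For $j\le M$, row $j$ has output $\xi_j$ and ranges over the literals on $\xi_1,\dots,\xi_{j-1}$ and the variables of $\varphi$. The other rows range over the literals on $\xi_1,\dots,\xi_M$ and the variables of $\varphi$. A setting of the selectors \emph{describes} a derivation with at most $M$ clauses and $M$ extension variables if row $j$ selects the literals defining the $j$th extension variable, and row $M+j$ selects those of the $j$th clause.

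We turn $\Omega$ into an acyclic network. Its \emph{vertices} are \emph{sources} and \emph{nodes}. Each vertex $u$ has an alphabet $A_u$. Each node $v$ has a set of \emph{parents} and a function $F_v$ from the product of their alphabets to $A_v$.
\begin{itemize}
\item Each input wire $g$ has a source $[g]$ with alphabet $\{0,1\}$.
\item Each set $S$ of three variables of $\varphi$ has a source $\kappa_S$ with alphabet $\{0,1\}^S$.
\item Each set $S$ of two to five wires has a node $[S]$ with alphabet $\{0,1\}^S$. Its parents are all $[S']$ with $\emptyset\neq S'\subsetneq S$, where $[\{g\}]=[g]$, and also $\kappa_S$ if this exists. Its function collects the coordinates of the parents $[g]$, $g\in S$.
\item Each gate $g$ has a node $[g]$ with alphabet $\{0,1\}$. Its only parent is $[\mathrm{In}(g)]$ and its function is that of the gate.
\end{itemize}
We list the sources first, and then the nodes by last wire and by cardinality, so that parents precede their children. We write $y$ for $[y]$ when $y$ is a switch.

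The \emph{eager instance} $H$ has the vertices as variables. A source $u$ has domain $A_u$, and each of its values is its own \emph{output}. A node $v$ has as domain the product of the alphabets of its parents, and the output of a value $\beta$ is $F_v(\beta)$. The constraint between a parent $u$ and its child $v$ says that coordinate $u$ of the value of $v$ equals the output of $u$. There is also a \emph{base constraint} between $\kappa_S$ and $[g]$ for each $g\in S$. It allows $(\beta,c)$ if $\beta(g)=c$ and $\beta$ satisfies all clauses of $\varphi$ whose variables lie in $S$.

\begin{lemma}\label{lem:check}
Suppose that the domains of $H$ have been reduced to non-empty sets with no violation of RPC, and that each switch has a single value. Let $U$ be a set of variables $g$ of $\varphi$ with $\D([g])=\{0\}$. Suppose that the selectors computed from the switches describe a derivation $\pi$ from $\varphi\wedge\bigwedge_{g\in U}\neg g$. Then $\pi$ is not a refutation, and $\D([g])=\{0\}$ for every variable $g$ of $\varphi$ such that $\neg g$ is a clause of $\pi$.
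\end{lemma}

\begin{proof}
We claim that, for $|S|\geq2$, a value of $[S]$ with output $\alpha$ has coordinate $\alpha|_{S'}$ at each parent $[S']$ and coordinate $\alpha$ at $\kappa_S$. In particular it is determined by its output. For $|S'|=1$ this is the definition. For $|S'|\geq 2$, let $\beta$ be the coordinate. By induction the value has a unique support at $[S']$. For each $g\in S'$, RPC at the common neighbour $[g]$ gives $\beta(g)=\alpha(g)$. The same argument applies to $\kappa_S$, and shows that $\alpha$ satisfies the clauses on $S$. If $S=\mathrm{In}(g)\cup\{g\}$ for a gate $g$, apply RPC to the unique support at $[\mathrm{In}(g)]$ and the common neighbour $[g]$. It shows that $\alpha$ satisfies the equation of the gate.

Let $\Sigma_S$ be the non-empty set of outputs of $[S]$. The claim and AC give $\Sigma_S|_{S'}=\Sigma_{S'}$. Say that a condition on a set $S$ of at most five wires \emph{holds} if all members of $\Sigma_S$ satisfy it. The clauses of $\varphi$, the units $\neg g$ ($g\in U$) and the gate equations hold. Moreover, a logical consequence of conditions that hold also holds, provided at most five wires are involved altogether. By induction along $\Omega$, each selector has only its computed value.

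Let $\langle E\rangle$ be the output of a row that selects the set of literals $E$. Induction along the row gives two facts.
\begin{enumerate}
\item[(R1)] $\lambda\Rightarrow\langle E\rangle$ holds for every $\lambda\in E$.
\item[(R2)] If $\psi$ is a clause with at most two literals and $\lambda\Rightarrow\psi$ holds for every $\lambda\in E$, then $\langle E\rangle\Rightarrow\psi$ holds.
\end{enumerate}
The induction step for (R2) involves only $g_{h-1}$, $g_h$, $\lambda_h$ and $\psi$. These facts imply that the extension clauses of $\pi$ hold.

We now show that $\langle E\rangle$ holds for each clause $E$ of $\pi$. An initial or extension clause holds and has at most three literals, so (R1) suffices. If $E$ is derived from $A\vee\lambda$ and $B\vee\neg\lambda$, then (R1) and (R2) give
\[ \langle A\vee\lambda\rangle\Rightarrow\langle E\rangle\vee\lambda
\qquad\text{and}\qquad
\langle B\vee\neg\lambda\rangle\Rightarrow\langle E\rangle\vee\neg\lambda , \]
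and $\langle E\rangle$ follows. A superset of an earlier clause is treated in the same way. Finally, if $E$ has at most one literal, then (R2) with $\psi=E$ shows that $E$ holds. This is impossible for the empty clause, and gives the conclusion for $E=\neg g$.\qed
\end{proof}

\subsection{Controlling the order of eliminations}\label{sec:scaffold}

The \emph{lazy instance} $L$ is obtained from $H$ as in the first example of Section~\ref{sec:ex}. Sources and base constraints are unchanged. A value of a node $v$ now has a pair $(r_u,o_u)\in A_u^2$ for each parent $u$, and its output is $F_v((o_u)_u)$. The constraint with $u$ says that $r_u$ is the output of $u$. A value is \emph{correct at $u$} if $r_u=o_u$. Keeping only the values that are correct at all parents gives back $H$.

Fix a logger for $f$, with encoding $\varphi$. Take one switch $y_\ell$ for each $\ell\in\Lambda$, and let $M$ bound the size of the derivations that the logger outputs. The selectors are computed by a copy of the logger, followed by a change of format. Thus, when the switches are the indicator vector of a box $P$, the selectors describe the derivation logged for $P$.

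For each $k\in\{1,\dots,N\}$ we build an ordered instance $I_k$, which is responsible for the boxes of cardinality $k$. It consists of $X$, a copy of $L$, a \emph{link} $[s_{(i,a)}]=1\Leftrightarrow x_i=a$ for each $(i,a)\in\Lambda$, and the following additions. Distinct values are incomparable unless stated otherwise.

\paragraph{Dummy values.}
Call the values of $L$ \emph{proper}. All proper values of a node are equivalent under $\preceq$, as are the two proper values of a switch. Every vertex $u$ receives \emph{dummy} values $p_r\prec q_r$ for each $r\in A_u$. Base constraints and links allow every pair containing a dummy value. Between a parent $u$ and a child $v$:
\begin{itemize}
\item a dummy value of $v$ is compatible with every value of $u$;
\item a proper value of $v$ is compatible with $p_r$ if and only if $r_u=r$, and with $q_r$ if and only if $r_u=o_u=r$.
\end{itemize}
The $q$-values will prevent the deletion of correct values. The $p$-values will signal that incorrect values remain.

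\paragraph{Monitors.}
For each switch $y=y_\ell$, take two monotone circuits of polynomial size, with inputs indexed by $\Lambda$, such that
\[ \Gamma_{y,1}(P)=1\iff \ell\in P,\qquad \Gamma_{y,0}(P)=1\iff |P\setminus\{\ell\}|\ge k . \]
All these circuits are disjoint. Each of their inputs and gates becomes a variable, called a \emph{monitor}, with a value $\off$ that requires nothing. An input $(i,a)$ also has a value $\on$ that requires $x_i=a$. An AND gate has a value $\on$ that requires neither argument to be $\off$. An OR gate has one further value for each argument, requiring that argument not to be $\off$. A constant $0$ has no further value.

\paragraph{Arbiters.}
Each switch $y$ has an \emph{arbiter} $T_y$ with values $\off$, $p_0\prec q_0$ and $p_1\prec q_1$. Both $p_c$ and $q_c$ require the output of $\Gamma_{y,c}$ not to be $\off$. The constraint with $y$ forbids only the pairs consisting of $q_c$ and the proper value $1-c$.

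\paragraph{Latches.}
For each parent $u$ of each node $v$ there is a \emph{latch} $Z_{uv}$, with values $(o,\cl)$ and $(o,\op)$ for $o\in A_u$. Every value is $\preceq$ every open value. A value with first component $o$ is compatible with the dummy values of $v$ and with exactly those proper values of $v$ that have $o_u=o$. The \emph{predecessors} of $u$ are its parents if it is a node and its arbiter if it is a switch; other sources have none. The constraint between $Z_{uv}$ and a predecessor of $u$ forbids only the pairs consisting of an open value and a $p$-value.

\paragraph{Trigger.}
Add a copy of the trigger, with $0\prec1$ at $t_1$ and at $t_2$. At every vertex, forbid the $p$-values together with $t_1=1$, and all dummy values together with $t_5=0$.

\medskip
Let $I$ be the union of $I_1,\dots,I_N$, which share only $X$.

\begin{lemma}\label{lem:decomp}
$I^+$ is a decomposition of $C$ and satisfies Definition~\ref{def:sim}(i).
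\end{lemma}

\begin{proof}
In a solution $t_5=0$, so all vertices are proper. The links and base constraints then put the tuple on $X$ in $C$. Conversely, a tuple of $C$ extends to a model of $\varphi$. Choose the switches arbitrarily and give all nodes the resulting correct values. Set the monitors and arbiters to $\off$, the latches to the matching open values, and the trigger to $(1,1,0,0,0)$. This is a solution of $I$. The preorder on $X$ is equality, so the rest follows from Theorem~\ref{thm:valid} and Lemma~\ref{lem:guard}(a,b).\qed
\end{proof}

\subsection{Applying SS and RPC until convergence}

Fix a run of $I^+$ that ends in a stable state with box $P$. We consider only $I_k$ for $k=|P|$. By Lemma~\ref{lem:guard}, each value deleted from $I_k$ outside $X$ is $\preceq$-LR, and the last state has no $\preceq$-SS value. In this subsection, locks and substitutions always respect $\preceq$.

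For $y=y_\ell$, let $c(y)=1$ if $\ell\in P$ and $c(y)=0$ otherwise. Since $|P|=k$,
\begin{equation}\label{eq:slice}
\Gamma_{y,c(y)}(P)=1\qquad\text{and}\qquad\Gamma_{y,1-c(y)}(P)=0 .
\end{equation}
Call a monitor \emph{true} if it evaluates to $1$ on $P$. A monitor value other than $\off$ is \emph{justified} if the pair it requires is in $P$, or the arguments it requires are true. Every true monitor has a justified value. Note also that $0\in\D(t_4)$ throughout the run, because the last state is arc consistent.

The next notions depend on the current state. The value $p_r$ of a vertex $u$ is \emph{needed} if some child of $u$ still has a proper value with $r_u=r\ne o_u$. The value $p_{c(y)}$ of $T_y$ is \emph{needed} if $1-c(y)\in\D(y)$. A vertex is \emph{settled} if it has no needed value, and \emph{ready} if none of its predecessors has one. The following values are \emph{protected}:
\begin{itemize}
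\item all needed $p$-values and all $q$-values of vertices;
\item the proper values of a node that are correct at all its ready parents;
\item the value $c(y)$ of each switch $y$, and the values $\off$ and $q_{c(y)}$ of $T_y$;
\item the open values of $Z_{uv}$, and its closed values if $u$ is not ready;
\item the value $\off$ and the justified values of each monitor;
\item the values $1,2$ of $t_1$ and $t_2$, and both values of $t_3$;
\item if some vertex is not settled, the value $0$ of $t_1,t_2$ and the value $1$ of $t_4,t_5$.
\end{itemize}
Deletions never make a value needed, so the set of protected values can only shrink.

\begin{lemma}\label{lem:protect}
In every state with $1\in\D(t_5)$, each protected value is present and has a lock.
\end{lemma}

\begin{proof}
By induction along the run, it suffices to find locks on the assumption that all protected values are present.

We start from an assignment $\delta$ to all variables of $I_k$ except $t_2,t_3,t_4$. It gives arbitrary $q$-values to the vertices, $\off$ to the monitors and arbiters, and arbitrary current values to $X$. It sets $t_1=2$ and $t_5=1$. It makes $Z_{uv}$ open if $u$ is ready and closed otherwise, with an arbitrary first component.

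For a proper value $\beta\in\D(v)$ of a node, define $\delta[\beta]$ by modifying $\delta$ as follows. The node $v$ takes $\beta$. Each parent $u$ takes $q_{r_u}$ if $\beta$ is correct at $u$, and the needed value $p_{r_u}$ otherwise. Each $Z_{uv}$ has first component $o_u$. Both $\delta$ and $\delta[\beta]$ use only values that are present. They are consistent: the only possible conflict is between a $p$-value and an open latch, and a latch that would conflict with a needed value is closed.

We also use the following observation.
\begin{quote}
$(\ast)$ A needed $p$-value cannot follow a value of a latch, or of $t_1$, with which it is incompatible.
\end{quote}
It could be replaced only by the corresponding $q$-value. But the value that makes it needed, at a child or at the switch, is compatible with the $p$-value and not with the $q$-value.

Each assignment below is to be restricted to the variable concerned and its neighbours.

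(1) \emph{Values with no other value above them.} Any consistent assignment is a lock. For the $q$-values of vertices and for $\off$, use $\delta$. For $q_{c(y)}$ at $T_y$, also give the output of $\Gamma_{y,c(y)}$ a justified value, which exists by~\eqref{eq:slice}. For a justified value, give the other true monitors justified values, and the false monitors and the arbiter $\off$; at an input $(i,a)$ set $x_i=a$. For $t_1,t_2\in\{1,2\}$ and for $t_3$, set $(t_1,t_2,t_3,t_4)$ to $(1,1,0,0)$ or $(2,2,1,0)$, with $q$-values at the vertices. For $t_4=1$ use $(t_1,t_2,t_5)=(2,0,1)$. For $t_5=1$ use $t_4=1$ and $q$-values at the vertices.

(2) \emph{A protected proper value $\beta$ of a node $v$.} Use $\delta[\beta]$. A substitute $\beta'$ must be proper. The dummy value of a parent $u$ keeps its index under replacement, so $r'_u=r_u$. If $u$ is ready, then it holds $q_{r_u}$, which cannot change, so $o'_u=r_u=o_u$. If $u$ is not ready, then $Z_{uv}$ is closed. It cannot become open, because of a needed $p$-value at a predecessor of $u$, and so again $o'_u=o_u$. Hence $\beta'=\beta$.

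(3) \emph{A needed value $p_r$ of a vertex $u$.} Take a value $\beta$ of a child $v$ with $r_u=r\neq o_u$, and use $\delta[\beta]$. The only possible substitute is $q_r$. To follow it, $\beta$ must be replaced by a proper $\beta'$ with $o'_u=r$. But the value $(o_u,\op)$ of $Z_{uv}$ is compatible with $\beta$ and not with $\beta'$.

(4) \emph{A value $(o,\op)$ of $Z_{uv}$.} Take a value $\beta$ of $v$ that is correct at all parents and has $o_u=o$. Use $\delta[\beta]$, which contains no $p$-value, with this latch open. To follow a substitute $(o',\op)$, the value $\beta$ must be replaced by a proper $\beta'$ with $o'_u=o'\neq o$. But the value $q_o$ of $u$ is compatible with $\beta$ and not with $\beta'$.

(5) \emph{A closed value of $Z_{uv}$, where $u$ is not ready.} Use $\delta$, with a needed $p$-value at one predecessor of $u$. Every possible substitute is open, so $(\ast)$ applies.

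(6) \emph{The value $c=c(y)$ of a switch $y$.} Use $\delta$ with $y=c$ and $T_y=q_c$. The value $q_c$ cannot follow the only possible substitute, $1-c$.

(7) \emph{A needed value $p_c$ of $T_y$.} Set $y=1-c$ and close the latches $Z_{yv}$. Give the output of $\Gamma_{y,c}$ a justified value and that of $\Gamma_{y,1-c}$ the value $\off$. To follow $q_c$, the value $1-c$ must be replaced by $c$. But a child of $y$ has a protected value with $r_y=1-c$, which is incompatible with $c$.

(8) \emph{The value $0$ of $t_1$ or $t_2$, where some vertex is not settled.} Set $t_1,\dots,t_4$ to $0$, with a needed $p$-value at one vertex and $q$-values at the others. The only possible substitute is $1$. For $t_1$, apply $(\ast)$. For $t_2$, the value $0$ of $t_1$ would have to be replaced by $1$, which is incompatible with the needed $p$-value.\qed
\end{proof}

\begin{lemma}\label{lem:progress}
In the last state, $1\notin\D(t_5)$.
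\end{lemma}

\begin{proof}
Suppose otherwise. By Lemma~\ref{lem:protect}, all protected values are present in the last state. We use its stability repeatedly.

(a) \emph{Every $p$-value present is needed.} At a vertex, a value $p_r$ that is not needed is NS by $q_r$. By AC and induction along the circuits, false monitors have only the value $\off$. Write $c=c(y)$. By~\eqref{eq:slice}, $T_y$ has lost $p_{1-c}$ and $q_{1-c}$. If its value $p_c$ is not needed, it is NS by $q_c$.

(b) \emph{If $u$ is ready, then $Z_{uv}$ has no closed value.} By (a), the predecessors of $u$ have no $p$-value, so $(o,\cl)$ would be NS by $(o,\op)$.

(c) \emph{Every proper value present at a node is protected.} Otherwise let $v$ be the last node with an unprotected proper value $\beta$. Since $\beta$ is incorrect at some parent, $v$ is not ready. Obtain $\beta'$ from $\beta$ by setting $o_u:=r_u$ for all ready parents $u$. This value is protected, and hence present. We show that $\beta$ is SS by $\beta'$.
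\begin{itemize}
\item A value of a parent that is compatible with $\beta$ is compatible with $\beta'$.
\item If $o_u$ has changed, then $Z_{uv}$ has only open values, by (b). Its value $(o_u,\op)$ can be replaced by $(r_u,\op)$, since only $v$ distinguishes them.
\item Let $\gamma$ be a proper value of a child, compatible with $\beta$. It is protected by the choice of $v$. Change its component $r_v$ to the output of $\beta'$. The result is still protected, because $v$ is not ready. It can replace $\gamma$, because $r_v$ occurs only in the constraint with $v$.
\item No other value distinguishes $\beta$ from $\beta'$.
\end{itemize}

(d) \emph{Every switch $y$ is ready.} Otherwise $1-c(y)$ is present, and it is SS by $c(y)$. The children of $y$ follow as in (c), and the remaining values of $T_y$ are all compatible with $c(y)$.

By (d) all sources are ready, and by (c) every ready vertex is settled. Induction along the network shows that all vertices are settled. By (a), no vertex has a $p$-value. The value $0$ of $t_1$ would therefore be SS by $1$, so it is absent. As in Section~\ref{sec:ex}, RPC now excludes $0$ from $\D(t_2)$, then $1$ from $\D(t_4)$, and then $1$ from $\D(t_5)$. This is a contradiction.\qed
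\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
From a logger for a propagator $f$ of $C$ one can construct, in time polynomial in the size of the logger, a binary decomposition of $C$ that simulates $f$. Its domains have size at most the larger of an absolute constant and the domain size of $C$.
\end{theorem}

\begin{proof}
The decomposition is $I^+$. It has polynomially many variables. Alphabets and numbers of parents are bounded, so only $X$ and its guards can have unbounded domains. By Lemma~\ref{lem:decomp}, it remains to show that $f(P)=P$ for the run fixed above.

By Lemma~\ref{lem:progress}, the run deletes $1$ from $\D(t_5)$. Consider the state just before this deletion. By Lemma~\ref{lem:protect} the deleted value is not protected, so all vertices are settled. Every switch $y$ is ready too, since otherwise a child of $y$ would have a protected value that is incorrect at $y$.

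In the last state there are no dummy values, by AC with $t_5$. Thus every value of a node is correct at all parents, and $\D(y)=\{c(y)\}$ for each switch. The vertices therefore form a copy of $H$ with reduced non-empty domains and no violation of RPC, and the selectors describe the derivation logged for $P$. By AC on the links, $\D([s_\ell])=\{0\}$ if and only if $\ell\notin P$. Lemma~\ref{lem:check} shows that the derivation contains no clause $\neg s_\ell$ with $\ell\in P$. Hence $f(P)=P$.\qed
\end{proof}

Each auxiliary variable has at most one neighbour in $X$, and none of the substitutions in Lemma~\ref{lem:progress} changes a variable of $X$. The locks and substitutions above therefore remain valid inside any larger binary instance that shares only $X$ with $I^+$. In particular, several global constraints can be decomposed in the same instance.

\section{Complexity}\label{sec:compl}

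In this section, `polynomial' refers to a family of constraints and means polynomial in $N$.

\subsection{Which constraints can be decomposed}

The \emph{direct encoding} of a binary instance has a propositional variable $B_{v,a}$ for each value $a$ of each variable $v$. Its clauses say that each variable has exactly one value and that no incompatible pair is used. The next lemma is in the spirit of the simulation of DRAT by ER~\cite{krh}.

\begin{lemma}\label{lem:toER}
From a sequence of SCSS and RPC deletions that empties a domain, an ER refutation of the direct encoding can be computed in polynomial time.
\end{lemma}

\begin{proof}
After each deletion we derive a copy of the direct encoding, possibly on new variables, together with the units $\neg B_{v,a}$ for all values deleted so far. The last copy is refuted by unit resolution. For an RPC deletion, the new unit follows by resolution from the clauses on at most three CSP variables.

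Consider an SCSS deletion of $b\in\D(v)$, conditioned by $j$. Fix the substitutes and replacements, which can be found in polynomial time. Let $\sigma\mapsto\sigma'$ be the transformation of Theorem~\ref{thm:valid}, with $\sigma'=\sigma$ when $\sigma(v)\neq b$. Then $\sigma'(w)$ is a function of $\sigma(v),\sigma(j),\sigma(w)$, which we extend arbitrarily to triples that are inconsistent or contain a deleted value. Use the extension rule to define $B'_{w,e}$ as the disjunction, over the triples mapped to $e$, of the corresponding conjunctions.

Each clause to be derived concerns at most two CSP variables $u,w$. Its truth therefore depends only on the values of $\sigma$ at $v,j,u,w$, which gives at most $d^4$ cases for domain size $d$. In each case, either an old clause on these four variables is falsified, or the definitions evaluate so as to satisfy the new clause. This is because the proof of Theorem~\ref{thm:valid} for the pair $u,w$ uses no other value of $\sigma$. Each case is closed by unit propagation, and resolution with the at-least-one clauses combines the cases.\qed
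\end{proof}

\begin{lemma}\label{lem:refute}
Let $\varphi$ be an encoding of $C$ containing all clauses $\neg s_{(i,a)}\vee\neg s_{(i,a')}$ with $a\neq a'$. Suppose that a circuit outputs an ER refutation of $\varphi_P$ for every box $P$ containing no tuple of $C$. Then the GAC propagator has a logger of polynomially related size.
\end{lemma}

\begin{proof}
For each $\ell=(i,a)\in P$, run the circuit on the box obtained by reducing $\D(x_i)$ to $\{a\}$, and check its output. If this is a refutation, add $\neg s_\ell$ to each of its clauses. The additional units $\neg s_{(i,a')}$ become clauses of $\varphi$, the other initial and extension clauses become supersets of available clauses, and the empty clause becomes $\neg s_\ell$. Concatenate these derivations, using disjoint extension variables.\qed
\end{proof}

\begin{theorem}\label{thm:char}
For a family of constraints, the following are equivalent.
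\begin{enumerate}
\item The GAC propagators have loggers of polynomial size.
\item There are decompositions of polynomial size that simulate the GAC propagators.
\item There are decompositions of polynomial size, and circuits of polynomial size which, given a box containing no tuple of the constraint, output a sequence of SCSS and RPC deletions that starts from this box and empties a domain.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} gives (1)$\Rightarrow$(2). For (2)$\Rightarrow$(3), repeatedly delete the first value that is SS or violates RPC. This takes polynomial time. It cannot end in a stable state, since the box of that state would contain a tuple. For (3)$\Rightarrow$(1), let $\varphi$ be the direct encoding of the decomposition, with $s_{(i,a)}=B_{x_i,a}$, and apply Lemmas~\ref{lem:toER} and~\ref{lem:refute}.\qed
\end{proof}

Thus, up to a polynomial change of decomposition, SCSS in an order chosen by polynomial-size circuits achieves GAC for no more constraints than SS in the worst order, when both are combined with RPC.

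\begin{corollary}\label{cor:ad}
\AD{}, the global cardinality constraint with given lower and upper bounds, and systems of linear equations modulo $2$ have binary decompositions, constructible in polynomial time, on which SS and RPC enforce GAC in any order.
\end{corollary}

\begin{proof}
We give polynomial-time algorithms for the refutations required by Lemma~\ref{lem:refute}. Each encoding includes the exactly-one clauses for $X$.

For \AD{}, use a common initial domain and the clauses $\neg s_{(i,a)}\vee\neg s_{(j,a)}$. If a box contains no tuple, a matching algorithm finds $m+1$ variables whose domains lie in a set of $m$ values. Unit resolution yields the pigeonhole formula on these variables and values. Cook~\cite{cook} constructs an ER refutation of this formula in polynomial time.

For global cardinality, suppose that $a$ must be used between $l_a$ and $u_a\le n$ times. We may assume $l_a\le u_a$ and $\sum_a u_a\ge n$, since otherwise the constraint is empty. Give $a$ a set of $u_a$ slots, of which $l_a$ are mandatory. Encode an \AD{} constraint on $\sum_a u_a$ new variables ranging over the slots. For $i\leq n$, the $i$th new variable may take a slot of $a$ only if $s_{(i,a)}$ is true. The others may not take mandatory slots. The solutions project to the required constraint, and the preceding refutation applies to the slots.

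For linear equations, discard redundant equations and encode each remaining one by its prefix parities. If a box contains no tuple, Gaussian elimination finds equations and fixed values whose sum is $0=1$. Add them one at a time, with extension variables for the prefix parities of each partial sum. That these parities add correctly is derived by induction on the prefix, with a constant number of variables at each step.\qed
\end{proof}

\subsection{Substitution and local consistency}

Both ingredients are needed in Corollary~\ref{cor:ad}. A \emph{$k$-family} is a non-empty set of consistent assignments to at most $k$ variables, closed under restriction, in which every member on fewer than $k$ variables extends to any further variable. A \emph{$k$-consistency deletion} removes a value that occurs in no $k$-family. For $k=3$ this includes RPC deletions. We use the theorem of~\cite{cgrss} that monotone circuits deciding whether a subgraph of $K_{n,n}$ has a perfect matching have size at least $2^{n^{1/3-o(1)}}$.

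\begin{theorem}\label{thm:lower}
Fix $k\geq 2$, and consider a binary decomposition of \AD{} on $n$ variables with $n$ values. Its size is at least $2^{n^{1/3-o(1)}}$ if one of the following sets of rules can, in some order, empty a domain from every box containing no tuple:
\begin{enumerate}
\item[(a)] NS and $k$-consistency deletions;
\item[(b)] SCSS and AC deletions.
\end{enumerate}
\end{theorem}

\begin{proof}
Let the decomposition have size $m$. The existence of a $k$-family is computed from the box by a monotone circuit of size $m^{O(k)}$, obtained by unrolling the usual fixpoint computation. A $k$-family exists whenever the box contains a tuple. It suffices to show that the deletions preserve the existence of a $k$-family, since the circuit then decides perfect matching.

In case (a), this is immediate for $k$-consistency deletions. If $b$ is NS by $a$, replace $b$ by $a$ in every member of the family.

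In case (b) take $k=2$; the argument extends an observation in~\cite{cooper}. A $2$-family exists if and only if there are non-empty arc-consistent subdomains. This holds if and only if the instance obtained by lifting the constraints to the universal cover of the constraint graph, a forest, has a solution. Suppose that $b\in\D(v)$ is SCSS, conditioned by $j$. In a solution of the lifted instance, perform the substitution simultaneously at all copies of $v$ that hold $b$. Condition on the adjacent copy of $j$, or on any value of $j$ if it is not a neighbour of $v$. Distinct copies of $v$ are at distance at least three, so no variable changes twice. The proof of Theorem~\ref{thm:valid} shows that all constraints still hold. AC deletions are a special case of SCSS deletions.\qed
\end{proof}

\section{Optimal sequences of eliminations}\label{sec:opt}

The NP-hardness of finding a longest SS sequence~\cite{cooper} leaves open whether some other efficient method could refute everything that the best sequence refutes. For SS with AC, the proof of Theorem~\ref{thm:lower}(b) shows that AC alone does so. With RPC the situation is different.

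ER is \emph{weakly automatable} if some polynomial-time algorithm, given a CNF formula $\varphi$ and an integer $M$ in unary, accepts when $\varphi$ is satisfiable and rejects when $\varphi$ has an ER refutation of size at most $M$. Such an algorithm would give ER feasible interpolation, which is impossible if RSA is secure against polynomial-size circuits~\cite{kp}.

\begin{theorem}\label{thm:opt}
ER is weakly automatable if and only if some polynomial-time algorithm accepts every satisfiable binary CSP instance and rejects every instance in which some sequence of SS and RPC deletions empties a domain.
\end{theorem}

\begin{proof}
If ER is weakly automatable, apply the algorithm to the direct encoding, with the polynomial bound given by Lemma~\ref{lem:toER}.

Conversely, take $\varphi$ and $M$. Split the long clauses of $\varphi$, increasing $M$ accordingly. Build the lazy instance $L$ in which every selector is a separate switch, with none of the additions of Section~\ref{sec:scaffold}. If $\varphi$ is satisfiable, then so is $L$.

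Suppose that $\varphi$ has a refutation $\pi$ of size at most $M$. Either value of a switch $y$ is SS by the other, since its children follow by changing $r_y$. We can therefore fix the switches so that they describe $\pi$. Next treat the nodes in order. At a node $v$, each incorrect value is SS by the value obtained by setting $o_u:=r_u$ for all parents $u$, because the children of $v$ still have their full domains. This leaves $H$ with fixed switches. By Lemma~\ref{lem:check}, RPC then empties a domain.\qed
\end{proof}

\section{Discussion and Conclusion}

NS and SS have the same worst-case time bound, but in the presence of RPC they differ exponentially in what they can propagate. With NS, detecting failure on a polynomial-size decomposition still requires polynomial-size monotone circuits. With SS, GAC can be enforced in any order exactly when it can be computed and justified in ER by polynomial-size circuits. In principle, two generic rules on binary constraints can thus take the place of the matching and Gaussian-elimination algorithms inside a solver.

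We do not propose these decompositions as encodings. The polynomial has high degree, and the constant in Theorem~\ref{thm:main} is about $2^{150}$, because the construction was chosen to keep the proof short. It would be interesting to know the least size of such a decomposition for \AD{}.

Two further questions remain. The first concerns CNS, which never changes the value of a neighbour, and to which neither our construction nor Theorem~\ref{thm:lower}(a) applies. We do not know whether CNS with a fixed level of consistency escapes the monotone bound. The second is whether every constraint with a polynomial-time GAC propagator satisfies the conditions of Theorem~\ref{thm:char}. By that theorem, this is now a question about the strength of extended resolution.

\end{document}
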